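# Robust Safe Control Under Slowly Varying Disturbances: Exposure, Recovery, and Matching Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe controller must guard against every disturbance that could occur, whereas an oracle filter responds only to the one that does. Liu et al. recently bounded the resulting regret by the certified disturbance variation, assuming a contractive oracle. Their bound is linear in the horizon for every fixed positive increment bound. We consider $C^1$ input-affine plants with polytopic constraints, exact state measurements, strict feasibility, and a Lipschitz oracle, a class that contains theirs. For a contractive oracle, we replace the certified variation by two terms. One is the error in forecasting the oracle input. The other is the *exposure*, the amount by which the oracle's own inputs could have violated the constraints. For increment bounds below a threshold, feasibility is automatic, and these terms determine the minimax regret over Lipschitz costs up to constant factors, on every family of disturbance sequences. Larger increment bounds add only their excess over the threshold, as long as a safe input exists. For contraction factor $q$, the gain has order $1/(1-q)$ and, for plants with Lipschitz derivatives, the threshold has order $(1-q)^2$. Both orders are optimal. Finally, contraction can be replaced by a recovery condition that is necessary and sufficient for such bounds to hold uniformly over starting times and initial offsets. Every affine plant in the class satisfies it.

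## I. Introduction

Safety filters based on control barrier functions (CBFs) correct a nominal command by solving a quadratic program (QP) [2]. If the disturbance is unknown, the constraints of this program are usually tightened. The tightening costs performance even when the disturbance turns out to be benign.

Liu, Wu, Alan, Shi, and De Schutter [1] measure this cost against an oracle filter that sees the current disturbance. Suppose that the oracle closed loop contracts with factor $q<1$ and that the tightened QP stays feasible. For their baseline filter, [1, Theorem 2] gives

$$
|\mathrm{Reg}(T)|=O\!\left(\frac{E_0+\Omega_T}{(1-q)(1-\theta_\Lambda)}\right). \tag{1}
$$

Here $E_0$ bounds the initial estimation error, $\theta_\Lambda$ is the observer rate, and $\Omega_T$ sums the certified bounds on disturbance increments and observer errors. The bound for their second filter is also linear in $\Omega_T$. With a fixed positive increment bound, both therefore grow linearly in $T$, even for a constant disturbance. No lower bound is given.

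Incremental stability has also been used to bound suboptimality gaps [3] and to reduce control regret to prediction regret [4]. Under hard constraints, [5] synthesizes regret-optimal controllers for linear plants. The nonlinear result [6] compares with robustly admissible inputs applied at the learner's own state. The static problem in [7] has slowly changing constraints, and its regret again depends on their certified variation. To our knowledge, (1) is the best available bound against the oracle of [1].

This paper asks which part of (1) is unavoidable, and whether contraction is needed. Under assumptions implied by the model and oracle assumptions of [1], we prove the following.

1. For a contractive oracle, an explicit controller has regret bounded by forecast error, exposure, and the excess of the increment bounds over a threshold $h_*$ (Theorem 1). The bound never exceeds the order of (1). It can be zero when both filters of [1] have linear regret. Feasibility needs to be assumed only at steps with large increment bounds.
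2. A bound of this form holds, uniformly over starting times and initial offsets, if and only if oracle trajectories under *constant* disturbances can be rejoined at proportional cost (Theorem 2). For affine plants, no stability assumption on the oracle remains.
3. Below the threshold, no safe causal controller improves on the first two terms by more than a constant factor (Theorem 3). The dependence of the gain on $q$ is optimal. For plants with Lipschitz derivatives, so is that of the threshold (Proposition 4).

Several ingredients have precedents. Xu [8] tracks simulated counterfactual trajectories and prices their recovery, for linear plants. Scaling an invariant set about a reference comes from Blanchini and Miani [9], and Proposition 3(b) adapts their argument. Inward corrections proportional to a constraint violation are classical in state-constrained control [10], [11]. The necessity part of Theorem 2 is in the spirit of [12]. Our contribution is to carry out the scaling for a nonlinear plant at a small fixed radius, in such a way that correcting a tracking error requires no additional robustness margin.

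Sections II and III describe the setting. Section IV gives two controllers, Section V analyzes them, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|(x,u)|=\|x\|+\|u\|$ for the norm of a pair, and $[a]_+=\max\{a,0\}$. Functions of pairs are Lipschitz with respect to $|\cdot|$. Sums over $t$ run from $0$ to $T-1$.

### B. Plant and Oracle

The plant is

$$
x_{t+1}=f(x_t,u_t)+d_t,\qquad f(x,u)=f_{\rm d}(x)+g(x)u .
$$

Inputs lie in a compact polytope $\mathcal U\subset\mathbb R^m$ and disturbances in a compact convex set $\mathcal D\subset\mathbb R^n$. The safe set is the compact polytope $\mathcal C=\{B\ge0\}$, where $B=\min_iB_i$ and the finitely many $B_i$ are affine with unit gradients. Thus $B$ is concave and 1-Lipschitz. Let $D$ bound the diameters of $\mathcal C$ and $\mathcal U$.

**Assumption 1 (Smoothness).** The maps $f_{\rm d}$ and $g$ are $C^1$ near $\mathcal C^+$, the closed $r_0$-neighborhood of $\mathcal C$, for some $r_0>0$.

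**Assumption 2 (Oracle).** The known policies $\kappa_t:\mathcal C\times\mathcal D\to\mathcal U$ are Lipschitz uniformly in $t$, and $F_t(x,d):=f(x,\kappa_t(x,d))+d$ lies in $\mathcal C$.

**Assumption 3 (Strict feasibility).** There is $\gamma>0$ such that each $(x,d)\in\mathcal C\times\mathcal D$ admits $v(x,d)\in\mathcal U$ with $B(f(x,v(x,d))+d)\ge\gamma$.

These assumptions hold throughout. The input $v$ can be found by linear programming. Since $\mathcal C$ contains a ball of radius $\gamma$, we have $\gamma\le D/2$.

Let $L\ge1$ be a common Lipschitz constant of all $\kappa_t$ and of $f$ on $\mathcal C^+\times\mathcal U$. Let $\varpi$ be the modulus of continuity of the derivative $f'$ on that set. It is nondecreasing, and $\varpi(r)\to0$ as $r\downarrow0$.

The oracle of [1] filters a nominal controller $\pi_t$ with factors $\alpha_i\in(0,1]$:

$$
\begin{aligned}
\kappa_t(x,d)=\arg\min_{w\in\mathcal U}\ &\|w-\pi_t(x)+g^\dagger(x)d\|^2\\
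\text{s.t. }\ &B_i(f(x,w)+d)\ge\alpha_iB_i(x)\quad\text{for all } i.
\end{aligned} \tag{2}
$$

There, $f_{\rm d},g,\pi_t$ are $C^1$ near $\mathcal C$, the matrix $g$ has full column rank, and $\pi_t,\pi_t'$ are uniformly bounded on $\mathcal C$. The QP is feasible. Its active rows are linearly independent (LICQ) for all data in the closure $\mathcal K$ of $\{(x,d,\pi_t(x)):x\in\mathcal C,\ d\in\mathcal D,\ t\ge0\}$.

**Lemma 1 (The CBF oracle is covered).** These hypotheses of [1] imply Assumptions 1–3.

### C. Disturbance Information

As in [1], the state is measured exactly. The residual $x_t-f(x_{t-1},u_{t-1})$ therefore reveals $d_{t-1}$. Let $d_{-1}\in\mathcal D$ be an initial guess. Before choosing $u_t$, the controller receives a number $h_t\ge0$, and $d_t$ may be any element of

$$
\mathcal D_t=\{d\in\mathcal D:\|d-d_{t-1}\|\le h_t\}.
$$

In the setting of [1], take $d_{-1}$ to be the projection of the initial estimate onto $\mathcal D$, take $h_0=E_0$, and let the later $h_t$ be the certified increment bounds. Then $\sum_th_t\le E_0+\Omega_T$. The realized variation is $V_T=\sum_t\|d_t-d_{t-1}\|$.

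## III. Problem Formulation

From a known $y_0\in\mathcal C$, the oracle produces $w_t=\kappa_t(y_t,d_t)$ and $y_{t+1}=F_t(y_t,d_t)$. A causal controller can compute $y_t$ at time $t$, but in general not $w_t$. It starts at $x_0\in\mathcal C$, usually equal to $y_0$. We study

$$
\mathcal R_T=\sum_t|(x_t,u_t)-(y_t,w_t)| .
$$

The regret in [1] is $\mathrm{Reg}(T)=\sum_t[\ell_t(x_t,u_t)-\ell_t(y_t,w_t)]$. For $L_\ell$-Lipschitz costs, $|\mathrm{Reg}(T)|\le L_\ell\mathcal R_T$. Equality holds for $\ell_t=L_\ell|\,\cdot-(y_t,w_t)|$, a choice that does not depend on the controller. Thus $\mathcal R_T$ is the worst-case regret over 1-Lipschitz costs.

A controller is *safe* if it always chooses $u_t$ in the polytope

$$
\mathcal U_t=\{u\in\mathcal U:f(x_t,u)+\mathcal D_t\subseteq\mathcal C\}.
$$

This is exactly what is needed to guarantee $x_{t+1}\in\mathcal C$. Like the second filter of [1], we require invariance of $\mathcal C$ and do not prescribe a decay rate for each $B_i(x_t)$. Let $\Pi_t$ be the Euclidean projection onto $\mathcal U_t$.

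A run is *feasible* if $\mathcal U_t\ne\varnothing$ for all $t<T$. If $h_t\le\gamma$, then $v(x_t,d_{t-1})\in\mathcal U_t$. Feasibility is therefore a hypothesis only at steps with $h_t>\gamma$. At those steps we assume it along the controller's own trajectory, as [1] does at every step.

A *forecast rule* produces a guess $\hat w_t$ of $w_t$ from the information available at time $t$. Define the forecast error and the *exposure* by

$$
\varepsilon_t=\|\hat w_t-w_t\|,\qquad
\varphi_t=\max_{d\in\mathcal D_t}\big[-B(f(y_t,w_t)+d)\big]_+,
$$

and put $P_T=\sum_t\varepsilon_t$ and $\Phi_T=\sum_t\varphi_t$. The exposure does not depend on the controller. Since $B$ is 1-Lipschitz,

$$
\varphi_t\le\|d_t-d_{t-1}\|+[h_t-B(y_{t+1})]_+\le2h_t. \tag{3}
$$

The *default forecast* $\hat w_t=\kappa_t(y_t,d_{t-1})$ has $P_T\le LV_T$. More generally, any observer estimate $\hat d_t\in\mathcal D$ gives a forecast with $\varepsilon_t\le L\|\hat d_t-d_t\|$.

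## IV. Safe Tracking of the Oracle

One could simply apply $\Pi_t(\kappa_t(x_t,d_{t-1}))$. However, the natural bound on this correction contains a multiple of $\|x_t-y_t\|$ as well as $\varphi_t$, and that multiple may outweigh the contraction.

Both designs below instead magnify a small tracking error to a fixed radius. They find a safe response to the magnified error and mix it into the forecast with a small weight. The uncertainty in that response is then multiplied by the same small weight.

### A. Design for a Contractive Oracle

Suppose that, for some $q\in[0,1)$,

$$
\|F_t(x,d)-F_t(y,d)\|\le q\|x-y\|\qquad(x,y\in\mathcal C,\ d\in\mathcal D,\ t\ge0). \tag{4}
$$

Set $\lambda=(1-q)/(2D)$ and $\beta=\lambda\gamma/8$. Choose $R\in(0,\gamma/8]$ with $2L\varpi(2LR)\le\beta$, and let

$$
h_*=\frac{\beta R}{3L^2},\qquad o_t=[h_t-h_*]_+ . \tag{5}
$$

The controller stores a virtual state $z_t$ and a radius $a_t$, starting from $z_0=y_0$ and $a_0=0$. It computes

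$$
\begin{aligned}
s_t&=\min\{1,a_t/R\},& p_t&=y_t+(z_t-y_t)/s_t,\\
\tau_t&=\tfrac{4L}{\gamma}\big(\|x_t-z_t\|+3Lo_t\big),&\sigma_t&=\lambda a_t+\tau_t,\\
a_{t+1}&=\min\{D,(1-\beta)a_t+2D\tau_t\},
\end{aligned} \tag{6}
$$

with $p_t=y_t$ when $s_t=0$. If $\tau_t\le1/2$, the step is *regular*. Define

$$
\Gamma_t(w)=(1-\sigma_t)\big[(1-s_t)w+s_t\kappa_t(p_t,d_{t-1})\big]+\sigma_tv(x_t,d_{t-1}),
$$

and set

$$
u_t=\Pi_t(\Gamma_t(\hat w_t)),\qquad z_{t+1}=f(x_t,\Gamma_t(w_t))+d_t . \tag{7}
$$

The second formula is evaluated after the transition, when $d_t$ and $w_t$ are known. If $\tau_t>1/2$, the step is a *reset*, with $u_t=\Pi_t(\hat w_t)$ and $z_{t+1}=x_{t+1}$.

Given $\mathcal U_t$ and the default forecast, a step needs at most three oracle evaluations, one linear program, and one projection.

**Proposition 1 (Tracking invariant).** Under (4), on every feasible run,

$$
\|z_t-y_t\|\le a_t,\qquad B_i(z_t)\ge(1-s_t)B_i(y_t)\quad\text{for all } i. \tag{8}
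$$

In particular, $p_t\in\mathcal C$, and the controller is well defined and safe.

### B. Design for a Recoverable Oracle

**Definition 1.** The oracle is *recoverable* if there is $M<\infty$ with the following property. Take any $t\ge0$, $d\in\mathcal D$, and $x,y\in\mathcal C$. Let $(\bar y_j,\bar w_j)_{j\ge0}$ be the oracle trajectory that starts from $y$ at time $t$ under the constant disturbance $d$. Then there are $k_j\in\mathcal U$ such that the states $p_0=x$, $p_{j+1}=f(p_j,k_j)+d$ stay in $\mathcal C$ and

$$
\sum_{j\ge0}|(p_j,k_j)-(\bar y_j,\bar w_j)|\le M\|x-y\| .
$$

This is an open-loop condition with no uncertainty. The inputs need not come from the oracle or depend continuously on the data.

The second controller works in blocks. Its parameters satisfy $0<h_*\le r\le\min\{r_0,\gamma/(4L)\}$ and are fixed in Appendix C. At the start $t$ of a block, put

$$
\delta=\|x_t-y_t\|,\qquad s=\min\{1,\delta/r\},\qquad p_0=y_t+(x_t-y_t)/s,
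$$

with $p_0=y_t$ if $\delta=0$. Let $\rho=\|p_0-y_t\|$. Let $(\bar y_j,\bar w_j)$ be the oracle trajectory from $y_t$ under the constant disturbance $\bar d=d_{t-1}$. The point $p_0$ may lie outside $\mathcal C$.

**Proposition 2 (Block plan).** Suppose the oracle is recoverable, and let $M_1=(1+LM)(1+LD/\gamma)$ and $N=\lceil4M_1\rceil$. There are inputs $k_j\in\mathcal U$ and a length $J\in\{1,\dots,N\}$ such that $p_{j+1}=f(p_j,k_j)+\bar d\in\mathcal C$ for all $j\ge0$, and

$$
\sum_{j\ge0}|(p_j,k_j)-(\bar y_j,\bar w_j)|\le M_1\rho,\qquad \|p_J-\bar y_J\|\le\rho/4 . \tag{9}
$$

The controller applies

$$
u_{t+j}=\Pi_{t+j}\big((1-s)\hat w_{t+j}+sk_j\big),\qquad0\le j<J, \tag{10}
$$

and then starts a new block.

## V. Theoretical Analysis

### A. Perturbation Analysis

Two estimates control the errors caused by mixing trajectories and by projecting inputs.

**Lemma 2 (Mixing).** For $\zeta,\zeta'\in\mathcal C^+\times\mathcal U$, $s\in[0,1]$, and $G=|\zeta-\zeta'|$,

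$$
\|f((1-s)\zeta+s\zeta')-(1-s)f(\zeta)-sf(\zeta')\|\le s(1-s)\,\varpi(G)\,G .
$$

**Lemma 3 (Projection).** Let $h_t\le\gamma/2$ and $\nu\ge0$. Suppose $u^*\in\mathcal U$ satisfies $B(f(x_t,u^*)+d)\ge-\nu$ for all $d\in\mathcal D_t$. Then, for every $u\in\mathbb R^m$,

$$
\|\Pi_t(u)-u^*\|\le\|u-u^*\|+2D\nu/\gamma .
$$

### B. Regret Analysis Under Contraction

**Theorem 1 (Regret in terms of exposure).** Let Assumptions 1–3 and (4) hold. For every forecast rule and every feasible run, the controller of Section IV-A satisfies

$$
\mathcal R_T\le\frac{400L^3D^2}{(1-q)\gamma^2}\left(\|x_0-y_0\|+P_T+\frac{2D}{\gamma}\Phi_T+3\sum_t[h_t-h_*]_+\right). \tag{11}
$$

If $f'$ is $L'$-Lipschitz, one can take $h_*\ge c(1-q)^2$, where $c>0$ depends only on $L,L',D,\gamma$.

Substituting (3) and $P_T\le LV_T$ gives a direct comparison with (1).

**Corollary 1 (Realized variation).** In Theorem 1, let $x_0=y_0$ and use the default forecast. Then, with $K_0$ depending only on $L,D,\gamma$,

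$$
\mathcal R_T\le\frac{K_0}{1-q}\left(V_T+\sum_t\big[h_t-\min\{h_*,B(y_{t+1})\}\big]_+\right). \tag{12}
$$

The expression in parentheses is at most $2\sum_th_t\le2(E_0+\Omega_T)$. Hence (12) implies the order of (1), although the constants are different and we do not compare them numerically. For $h_t\le h_*$, the certified bound is charged only when the oracle comes within $h_t$ of the boundary.

**Example 1 (Zero versus linear regret).** Take $x_{t+1}=u_t+d_t$ with $\mathcal C=[0,3]$, $\mathcal U=[-4,4]$, $\mathcal D=[-1,1]$, and $\alpha_i=1/2$. Let $\pi_t=0$ for even $t$ and $\pi_t=1$ for odd $t$. At most one row of (2) is active, and $F_t(x,d)=\max\{\pi_t,x/2\}$, so $q=1/2$.

Let $x_0=y_0=1$, $d_t\equiv0$, and $h_t\equiv h>0$, with an exact initial estimate. The oracle alternates between $1$ and $1/2$. For $h\le h_*$, (12) gives $\mathcal R_T=0$.

For a fixed observer gain and small $h$, each filter of [1] uses margins $r_t\in[h,1/4]$ and gives $x_{t+1}=\max\{\pi_t,x_t/2+r_t\}$. Its state is $1$ at even times and at least $1/2+h$ at odd times. Its actual regret for $\ell_t(x,u)=x$ is thus at least $h\lfloor T/2\rfloor$.

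The observer in [1] is also subject to computational error. Remark 1 in Appendix B treats the corresponding error here.

### C. Regret Analysis Without Contraction

In the next theorem, a change of starting time means that $(\kappa_t)$ is replaced by $(\kappa_{t_0+t})$. All constants are independent of $t_0$, $T$, $x_0$, $y_0$, and the disturbances.

**Theorem 2 (Recovery is necessary and sufficient).** Under Assumptions 1–3, the following are equivalent.

(i) The oracle is recoverable.

(ii) There are $K<\infty$ and $h_*\in(0,\gamma]$ such that, for every starting time and forecast rule, some causal controller is safe on every feasible run and satisfies there

$$
\mathcal R_T\le K\left(\|x_0-y_0\|+P_T+\Phi_T+\sum_t[h_t-h_*]_+\right). \tag{13}
$$

(iii) There are $K'<\infty$ and $\bar h>0$ such that, for every starting time, some causal controller is safe and satisfies $\mathcal R_T\le K'(\|x_0-y_0\|+\sum_th_t)$ whenever all $h_t\le\bar h$.

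Statement (iii) has the form of (1), with the initial-offset term noted in the proof in [1]. Whenever any controller has such a guarantee, the sharper guarantee (13) is therefore also attainable.

**Proposition 3 (Recoverable oracles).** Under Assumptions 1–3, each of the following implies recoverability.

(a) Under constant disturbances, any two oracle trajectories satisfy $\|\bar x_j-\bar y_j\|\le Cq^j\|\bar x_0-\bar y_0\|$, with $C$ and $q<1$ independent of the disturbance and starting time.

(b) The plant satisfies $\varpi(2D)\le\gamma/(4D)$.

Condition (b) does not involve the oracle, and $\varpi=0$ when $f$ is affine.

**Corollary 2 (Affine plants).** If $f$ is affine in $(x,u)$ and Assumptions 2 and 3 hold, then Theorem 2(ii) holds with $K$ and $h_*$ depending only on $L,D,\gamma$.

For affine plants, the contraction certificate [1, Theorem 1] is thus not needed to obtain a regret bound.

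Some condition is needed for nonlinear plants. Take $f(x,u)=2\tanh x+u$, $\mathcal C=[-3,3]$, $\mathcal U=[-0.1,0.1]$, $\mathcal D=\{0\}$, and $\kappa_t=0$. Assumptions 1–3 hold. Both $[1,3]$ and $[-3,-1]$ are invariant under every input, so the oracle is not recoverable.

### D. Lower Bounds

**Theorem 3 (Matching bounds).** Under Assumptions 1–3, every safe controller satisfies, on every disturbance sequence,

$$
\mathcal R_T\ge\Phi_T/L. \tag{14}
$$

Suppose also that the oracle is recoverable, and take $K,h_*$ from (13). Fix $T$, $x_0=y_0$, $d_{-1}$, and bounds $h_t\le h_*$. For any nonempty family $\mathscr S$ of admissible disturbance sequences, define

$$
\mathcal R^*=\inf_{\text{safe causal controllers}}\ \sup_{\mathscr S}\mathcal R_T,\qquad
P^*=\inf_{\text{forecast rules}}\ \sup_{\mathscr S}P_T,\qquad
\Phi^*=\sup_{\mathscr S}\Phi_T .
$$

Safety is still required for all admissible sequences. Then

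$$
\frac{P^*+\Phi^*}{1+L}\le\mathcal R^*\le K(P^*+\Phi^*). \tag{15}
$$

For a single sequence, $P^*=0$, so exposure is the price of safety up to constants. In the regime of (15), the controller with the default forecast also satisfies $\mathcal R_T\le KL(\mathcal R_T'+V_T)$ on every sequence, where $\mathcal R_T'$ is the regret of any other safe controller.

The variation term in (12) cannot be dropped. In Example 1, let $\mathscr S=\{0,h\}^T$. Then $w_t=y_{t+1}-d_t$, with $y_{t+1}$ independent of the disturbance. Any forecast errs by at least $h/2$ for one of the two choices of $d_t$, so $P^*\ge hT/2$, while $V_T\le hT$.

**Proposition 4 (Optimal dependence on $q$).** For each $q\in[0.9,1)$ there are two systems with oracles of the form (2) that satisfy the hypotheses of Lemma 1 and (4). They have $\gamma=1/2$, and $L,L',D$ are bounded by absolute constants. On a run with $x_0=y_0$ and $d_t\equiv0$, for which the default forecast is exact, the following hold.

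(a) In the first, the $h_t$ can be made arbitrarily small and $0<\Phi_\infty<\infty$. Every safe controller has $\mathcal R_\infty\ge\Phi_\infty/(2(1-q))$.

(b) In the second, $h_t\le17(1-q)^2$ and $\Phi_\infty<\infty$. Every safe controller has $\liminf_T\mathcal R_T/T>0$.

Part (a) shows that the gain in (11) has the right order. Part (b) shows that no finite gain can accompany a threshold of $17(1-q)^2$ or more.

## VI. Conclusions and Future Work

For a recoverable oracle and sufficiently small increment bounds, the regret of safe control is, up to constants, forecast error plus exposure. Recoverability is exactly the condition for this guarantee to hold uniformly over starting times and initial offsets.

The numerical constants are conservative, and the lower bounds concern worst-case Lipschitz costs. Above the threshold, Proposition 4(b) shows that exposure no longer describes the regret. Finding the right quantity in that regime remains open.

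## Appendix A. Regularity and Perturbation Proofs

**Proof of Lemma 1.** Assumption 1 follows from compactness of $\mathcal C$.

We use the following consequence of strong regularity [13]. If a QP has a positive definite Hessian and locally Lipschitz data, its solution is locally Lipschitz near any parameter at which LICQ holds. The solution of (2), as a function of the state, disturbance, and nominal command, is therefore locally Lipschitz on the compact set $\mathcal K$. Hence it is Lipschitz there. The maps $(x,d)\mapsto(x,d,\pi_t(x))$ are uniformly Lipschitz because $\mathcal C$ is convex. The constraints of (2) give $F_t\in\mathcal C$. This proves Assumption 2.

As observed in [1], LICQ provides a direction that strictly improves all active rows. A short step in that direction gives $u\in\mathcal U$ with $B_i(f(x,u)+d)>\alpha_iB_i(x)\ge0$ for all $i$. The continuous function $\max_{u\in\mathcal U}B(f(x,u)+d)$ is thus positive on the compact set $\mathcal C\times\mathcal D$. Take $\gamma$ to be its minimum. $\square$

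**Proof of Lemma 2.** With $\Delta=\zeta'-\zeta$, the vector to be bounded equals

$$
s(1-s)\int_0^1\big[f'(\zeta+\theta s\Delta)-f'(\zeta+s\Delta+\theta(1-s)\Delta)\big]\Delta\,d\theta .
$$

The two arguments of $f'$ are at distance at most $G$. $\square$

**Proof of Lemma 3.** The input $v=v(x_t,d_{t-1})$ satisfies $B(f(x_t,v)+d)\ge\gamma/2$ for $d\in\mathcal D_t$. Put $\theta=\nu/(\nu+\gamma/2)$. Since $f$ is affine in the input and $B$ is concave, $(1-\theta)u^*+\theta v\in\mathcal U_t$. Hence $\|\Pi_t(u^*)-u^*\|\le\theta D\le2D\nu/\gamma$. The claim follows because $\Pi_t$ is nonexpansive. $\square$

## Appendix B. Proofs for a Contractive Oracle

**Proof of Proposition 1.** The invariant holds at $t=0$. Assume it at time $t$, drop that index, and mark time $t+1$ by a superscript $+$. After a reset, $a^+=D$, $s^+=1$, and $z^+=x^+\in\mathcal C$, so (8) holds.

Consider a regular step. Since $a\le D$, we have $\sigma\le1$. Both $o$ and $h_*$ are at most $\gamma/24$, so $h\le\gamma/2$. By (8),

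$$
p\in\mathcal C,\qquad z=(1-s)y+sp,\qquad s\|p-y\|\le a,
$$

and $\|p-y\|\le R$ if $s<1$. Since $h\le h_*+o$ and $s\le\min\{1,a/R\}$, (5) gives

$$
3L^2sh\le\beta a+3L^2o . \tag{16}
$$

*Mixing error.* Put $k=\kappa_t(p,d_t)$, $\bar k=\kappa_t(p,d_{t-1})$, and $\tilde p=F_t(p,d_t)\in\mathcal C$. For $d\in\mathcal D_t$, let

$$
\xi(d)=f(x,(1-s)w+s\bar k)+d-(1-s)(f(y,w)+d)-s\tilde p .
$$

This vector is the sum of three terms.

- Replacing $(x,\bar k)$ by $(z,k)$ contributes at most $L\|x-z\|+L^2sh$.
- The mixing error of $(y,w)$ and $(p,k)$ vanishes if $s=1$. Otherwise, $|(p,k)-(y,w)|\le2L\|p-y\|\le2LR$, and Lemma 2 bounds it by $2L\varpi(2LR)a\le\beta a$.
- The term $s(d-d_t)$ has norm at most $2sh$.

By (16) and (6),

$$
\|\xi(d)\|\le2\beta a+L\|x-z\|+3L^2o=\gamma\sigma/4 .
$$

Let $u^*=\Gamma_t(w)\in\mathcal U$ and $v=v(x,d_{t-1})$. Since $f$ is affine in the input,

$$
f(x,u^*)+d=(1-\sigma)\big[(1-s)(f(y,w)+d)+s\tilde p\big]+\sigma\chi(d), \tag{17}
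$$

where $\chi(d)=f(x,v)+d+(1-\sigma)\xi(d)/\sigma$. If $\sigma=0$, then $\xi=0$ and we omit the last term of $\chi$. In both cases,

$$
B(\chi(d))\ge\gamma-h-\gamma/4\ge\gamma/4 .
$$

*Projection error.* Concavity and (17) give $B(f(x,u^*)+d)\ge-\varphi_t$ on $\mathcal D_t$. The tracking error does not appear in this inequality. Since $\Gamma_t$ is 1-Lipschitz, Lemma 3 and (7) yield

$$
\|u-u^*\|\le\psi_t:=\varepsilon_t+2D\varphi_t/\gamma,\qquad\|x^+-z^+\|\le L\psi_t . \tag{18}
$$

*First part of (8).* Setting $d=d_t$ in (17) gives

$$
z^+=(1-\sigma)\big[(1-s)y^++s\tilde p\big]+\sigma\chi(d_t)\in\mathcal C . \tag{19}
$$

By (4),

$$
\|z^+-y^+\|\le qa+\sigma D=\tfrac{1+q}{2}a+D\tau\le(1-\beta)a+2D\tau .
$$

This distance is also at most $D$, so it is at most $a^+$.

*Second part of (8).* If $s^+=1$, it follows from $z^+\in\mathcal C$. Otherwise $a^+=Rs^+<D$, so $a^+\ge(1-\beta)a$ and $R(s-s^+)\le\beta a$. Fix $i$ and put $Y=B_i(y^+)\ge0$.

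If $Y\ge R$, then $B_i(z^+)\ge Y-Rs^+\ge(1-s^+)Y$.

If $Y<R$, then (19) gives $B_i(z^+)\ge(1-\sigma-s)Y+\sigma\gamma/4$. Using $R\le\gamma/8$ and $\sigma\ge\lambda a$, we obtain

$$
B_i(z^+)-(1-s^+)Y\ge\sigma\gamma/4-\sigma R-\beta a\ge\sigma\gamma/8-\beta a\ge0 .\qquad\square
$$

**Proof of Theorem 1.** At a regular step, $\|x-y\|\le a+\gamma\tau/4$ and

$$
\|u^*-w\|\le\sigma D+s\|\bar k-w\|\le a/2+D\tau+La+Lsh .
$$

By (16), $Lsh\le a/2+\gamma\tau/12$. Together with (18), these estimates give

$$
|(x_t,u_t)-(y_t,w_t)|\le3La_t+4D\tau_t+\psi_t . \tag{20}
$$

At a reset, the left side is at most $2D\le4D\tau_t$, so (20) still holds. The second inequality of (18) also holds at a reset, because its left side is zero.

Let $S=\|x_0-y_0\|+\sum_t(\psi_t+3o_t)$. Equations (6) and (18) imply

$$
\sum_t\tau_t\le\frac{4L^2}{\gamma}S,\qquad\beta\sum_ta_t\le2D\sum_t\tau_t .
$$

Sum (20), and use $\beta=(1-q)\gamma/(16D)$ and $D\ge2\gamma$:

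$$
\mathcal R_T\le\left(\frac{384L^3D^2}{(1-q)\gamma^2}+\frac{16L^2D}{\gamma}+1\right)S\le\frac{400L^3D^2}{(1-q)\gamma^2}S .
$$

If $\varpi(r)\le L'r$, take $R=\min\{\gamma/8,\beta/(4L^2L')\}$ in (5). This gives the stated order of $h_*$. $\square$

**Remark 1 (Inexact residuals).** Suppose the computed residual is $\tilde d_t\in\mathcal D$, with $\|\tilde d_t-d_t\|\le n_t$. Enlarge $h_t$ so that both $d_t$ and $\tilde d_t$ lie within $h_t$ of $\tilde d_{t-1}$, and run the controller with $\tilde d$ in place of $d$. Safety is preserved on feasible runs. The only change in the proof is that (18) becomes $\|x^+-z^+\|\le L\psi_t+n_t$. Thus (11) holds for the oracle driven by $\tilde d$, with $\sum_tn_t$ added inside the parentheses. The distance $\Delta_t$ between this oracle's state and the true oracle's state obeys $\Delta_{t+1}\le q\Delta_t+(1+L^2)n_t$. Passing to the true oracle therefore adds $O(\sum_tn_t/(1-q))$.

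## Appendix C. Proofs for a Recoverable Oracle

**Proof of Proposition 2.** If $p_0\in\mathcal C$, Definition 1 gives the first bound in (9). Otherwise $0<s<1$, $\rho=r$, and $p_0\in\mathcal C^+$. In that case set

$$
k_0=\bar w_0+\frac{Lr}{\gamma}\big(v(y_t,\bar d)-\bar w_0\big)\in\mathcal U .
$$

Concavity gives $B(f(y_t,k_0)+\bar d)\ge Lr$, so $p_1\in\mathcal C$. The term $j=0$ in (9) is at most $(1+LD/\gamma)\rho$, and $\|p_1-\bar y_1\|$ is at most $L$ times this number. Continuing from $(p_1,\bar y_1)$ by Definition 1 proves the first bound.

In both cases, one of the terms $j=1,\dots,N$ is at most $M_1\rho/N\le\rho/4$. $\square$

**Proof of Theorem 2.** For (ii)$\Rightarrow$(iii), take $\bar h=h_*$ and the default forecast, and use (3). For (iii)$\Rightarrow$(i), take $d_{-1}=d$ and $h_t\equiv0$, and let $T\to\infty$.

For (i)$\Rightarrow$(ii), use (10) and put $o_t=[h_t-h_*]_+$. Below, $c,c_0,c_1$ depend only on $L,D,\gamma,M$, and $c$ may change between occurrences. None of them depends on $r$ or $h_*$.

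Fix a block and count time from its start. Let $J'\le J$ be the number of its steps before the horizon. Put

$$
Q=\sum_{j<J'}(\varepsilon_j+\varphi_j),\qquad W=\sum_{j<J'}o_j .
$$

Let $\mathcal B$ be the block's contribution to $\mathcal R_T$. If $J'=J$, let $\delta^+=\|x_J-y_J\|$.

*Case $W>h_*$.* The diameter bounds give $\mathcal B\le2NDW/h_*$ and $\delta^+\le DW/h_*$.

*Case $W\le h_*$.* For $j<J'$, we have $h_j\le2h_*\le\gamma/2$, and every point of $\mathcal D_j$ lies within $2Nh_*$ of $\bar d$. Lipschitz continuity over at most $N$ steps gives

$$
|(y_j,w_j)-(\bar y_j,\bar w_j)|\le ch_*\quad(j<J'),\qquad\|y_{J'}-\bar y_{J'}\|\le ch_* . \tag{21}
$$

Let $G_j=|(p_j,k_j)-(y_j,w_j)|$. By (9) and (21), $G_j\le M_1\rho+ch_*$. We have $s\rho=\delta$ and $sh_*\le\delta h_*/r\le\delta$, and $\rho\le r$ if $s<1$. Hence

$$
sG_j\le c\delta,\qquad G_j\le c_0r\ \text{ if } s<1 .
$$

Define $\eta=\varpi(c_0r)+h_*/r$ and

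$$
z_j=(1-s)y_j+sp_j,\qquad u_j^*=(1-s)w_j+sk_j,\qquad e_j=\|x_j-z_j\| .
$$

Then $e_0=0$. For $d\in\mathcal D_j$,

$$
\big\|f(x_j,u_j^*)+d-(1-s)(f(y_j,w_j)+d)-sp_{j+1}\big\|\le Le_j+c\eta\delta . \tag{22}
$$

Indeed, replacing $x_j$ by $z_j$ costs at most $Le_j$. Lemma 2 bounds the mixing error by $c\varpi(c_0r)\delta$. The remaining term $s(d-\bar d)$ has norm at most $2N\delta h_*/r$.

Since $p_{j+1}\in\mathcal C$, (22) shows that Lemma 3 applies to $u_j^*$ with $\nu=\varphi_j+Le_j+c\eta\delta$. That lemma, and (22) with $d=d_j$, give

$$
\begin{aligned}
\|u_j-u_j^*\|&\le c(\varepsilon_j+\varphi_j+e_j+\eta\delta),\\
e_{j+1}&\le L\|u_j-u_j^*\|+Le_j+c\eta\delta .
\end{aligned}
$$

Induction over at most $N$ steps bounds both left sides by $c(Q+\eta\delta)$ for all $j<J'$. If $J'=J$, then (9) and (21) give

$$
\delta^+\le e_J+s\|p_J-\bar y_J\|+s\|\bar y_J-y_J\|\le\delta/4+c_1(Q+\eta\delta).
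$$

Now choose $r$, and then $h_*$, so small that $\eta\le\min\{1,1/(4c_1)\}$. This choice is the same for all blocks. It yields $\delta^+\le\delta/2+c_1Q$ and

$$
\mathcal B\le\sum_{j<J'}\big(e_j+\|u_j-u_j^*\|+sG_j\big)\le c(\delta+Q).
$$

*Summation.* In both cases,

$$
\mathcal B\le c(\delta+Q+W/h_*),\qquad\delta^+\le\delta/2+c(Q+W/h_*),
$$

where the second bound applies to complete blocks. Summing it shows that the initial offsets of all blocks add up to at most

$$
2\|x_0-y_0\|+2c\Big(P_T+\Phi_T+\sum_to_t/h_*\Big).
$$

Summing the first bound now proves (13). $\square$

**Proof of Proposition 3 and Corollary 2.** For (a), use the oracle's own inputs from $x$. This gives $M=(1+L)C/(1-q)$.

For (b), fix $d$. Suppose the state at step $j$ is $(1-s)\bar y_j+sp$, with $p\in\mathcal C$ and $s\in(0,1]$. Apply the input $(1-s)\bar w_j+sv(p,d)$. This step contributes at most $2Ds$ to the sum in Definition 1. By Lemma 2, the successor is $(1-s)\bar y_{j+1}+s\chi$, with

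$$
B(\chi)\ge\gamma-2D\varpi(2D)\ge\gamma/2 .
$$

Let $\theta=\gamma/(2D)$. The point $p^+=\chi+\theta(\chi-\bar y_{j+1})$ lies in $\mathcal C$. The successor therefore has the same form, with $p^+$ and $s^+=s/(1+\theta)$. The total contribution from step $j$ onward is at most $2Ds(1+2D/\gamma)$.

It remains to reach this form. Let $\delta=\|x-y\|$; if $\delta=0$, follow the oracle. Otherwise put $s=\min\{1,L\delta/\gamma\}$. If $s=1$, take $p=x$. If $s<1$, first apply $(1-s)\bar w_0+sv(y,d)$, which contributes at most $\delta+sD$. The successor is $(1-s)\bar y_1+sp$, where $p$ lies within $L\delta/s=\gamma$ of $f(y,v(y,d))+d$. Hence $p\in\mathcal C$. Altogether, one can take

$$
M=1+\frac{LD}{\gamma}\Big(3+\frac{4D}{\gamma}\Big).
$$

If $f$ is affine, then $\varpi=0$ and $r_0$ is arbitrary. All constants in the proof of Theorem 2 then depend only on $L,D,\gamma$. $\square$

## Appendix D. Proofs of the Lower Bounds

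**Proof of Theorem 3.** For a safe controller and every $d\in\mathcal D_t$,

$$
0\le B(f(x_t,u_t)+d)\le B(f(y_t,w_t)+d)+L|(x_t,u_t)-(y_t,w_t)| .
$$

Taking the worst $d$ and summing proves (14), so $\Phi^*\le L\mathcal R^*$.

The input of a causal controller is determined by the information available at time $t$. It is therefore itself a forecast rule, with $P_T=\sum_t\|u_t-w_t\|\le\mathcal R_T$. Hence $P^*\le\mathcal R^*$, and the left inequality of (15) follows. For the right inequality, all runs are feasible, so we may apply (13) and take the infimum over forecast rules. $\square$

**Proof of Proposition 4.** Write $x=(x^{(1)},x^{(2)})$. Let $0<\mu\le1/2$ and $0<A<1$. Let the nominal controller $\pi$ be a smooth function of $x^{(2)}$ with $|\pi|\le2\mu/3$. Put $\phi=A\tanh-\pi$ and

$$
\begin{gathered}
f_{\rm d}(x)=(0,\phi(x^{(2)}))^\top,\qquad g=(1,1)^\top,\qquad\mathcal U=[-2,2],\\
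\mathcal C=[-\mu,2]\times[-4,4],\qquad\mathcal D=\{\theta g:|\theta|\le1\},\qquad\alpha_i=\mu/30 .
\end{gathered}
$$

For $d=\theta g$, the unconstrained minimizer of (2) is $\pi-\theta$, which lies in the interior of $\mathcal U$. Its successor is

$$
F(x,d)=\big(\pi(x^{(2)}),\,A\tanh x^{(2)}\big).
$$

Since $B(F)\ge\mu/3>8\alpha_i\ge\alpha_iB_i(x)$, this input is the oracle's, and no row is active. The input $1/2-\theta$ gives $\gamma=1/2$.

Let $d_t=0$ for all $t\ge-1$. When $h_t=\sqrt2\mu$, the disturbance $-\mu g$ is possible. Safety then forces $u_t\ge0$, and so

$$
x^{(2)}_{t+1}\ge\phi(x^{(2)}_t). \tag{23}
$$

In both constructions below, $\phi$ is increasing.

(a) Take $A=q$, $\pi=0$, any $\mu\le\sqrt{1-q}$, and $x_0=y_0=0$. Let $h_0=2\sqrt2\mu$ and $h_t=\sqrt2\mu$ for $t\ge1$. The oracle stays at the origin, with $\varphi_0=\mu$ and $\varphi_t=0$ afterward.

Safety at time zero forces $u_0\ge\mu$, so $x_1^{(2)}\ge\mu$. For $\xi\in[0,\mu]$ we have $\phi(\xi)\ge q\xi(1-\xi^2/3)\ge q^2\xi$. By (23), $x_t^{(2)}\ge\mu q^{2(t-1)}$ for $t\ge1$. Therefore

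$$
\mathcal R_\infty\ge\frac{\mu}{1-q^2}\ge\frac{\Phi_\infty}{2(1-q)} .
$$

(b) Put $\delta=2(1-q)\le1/5$ and take

$$
A=1-\delta,\qquad\pi(\xi)=-2\delta^2\tanh(\xi/\delta),\qquad\mu=3\delta^2 .
$$

The first two derivatives of $\pi$ and $\phi$ are bounded by absolute constants. The Lipschitz constant of $F$ is at most $\sqrt{4\delta^2+(1-\delta)^2}\le1-\delta/2=q$. Let $h_t=\sqrt2\mu=12\sqrt2(1-q)^2$ for all $t$. This is less than both $17(1-q)^2$ and $\gamma$, so safe controllers exist.

Since $\phi(0)=0$ and $\phi'(0)=1+\delta$, there is $\xi_0\in(0,1)$ with $\phi(\xi_0)\ge\xi_0$. Start from $x_0=y_0=(0,\xi_0)$. The oracle satisfies $0\le y_t^{(2)}\le(1-\delta)^t\xi_0$, so

$$
\varphi_t=|\pi(y_t^{(2)})|\le2\delta(1-\delta)^t\xi_0,\qquad\Phi_\infty\le2\xi_0 .
$$

By (23), every safe controller has $x_t^{(2)}\ge\xi_0$ for all $t$. Hence $\mathcal R_T\ge\xi_0(T-1/\delta)$. $\square$
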